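# On the Anytime Convergence of Muon: Removing the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced Muon with finite Newton–Schulz iterations and decoupled weight decay is known to reach an average gradient norm of $\mathcal O(T^{-1/3}\ln T)$ under a horizon-free schedule (Chang et al., 2025). We show that this schedule attains the logarithm on a single one-dimensional problem, and that no monotone schedule fixed in advance achieves $\mathcal O(T^{-1/3})$. We then remove the logarithm by feedback. Two scalar recursions set the learning rate and the momentum weight, with no restarts, no growing batches and no knowledge of the horizon or the problem constants. Under unchanged assumptions, the running averages $R_T=\frac1T\sum_{t\le T}\|\nabla f(\mathbf X_t)\|_F$ satisfy $\mathbb E(\sum_{T\ge1}R_T^3)^{1/3}\le C$ for an explicit $C$. The minimax rate $\mathcal O(T^{-1/3})$ therefore holds at all horizons simultaneously. On each fixed problem the rate is $o(T^{-1/3})$, both almost surely and in expectation. For one-batch momentum, the same statements hold with $4$ in place of $3$.

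**Keywords:** Muon, stochastic nonconvex optimization, variance reduction, anytime guarantees, lower bounds

## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along an approximately orthogonalized momentum, and it has lowered the cost of pre-training large language models (Liu et al., 2025). Such runs are often extended or stopped early. A guarantee for Muon should therefore hold at whichever iteration training ends.

When the horizon $T$ is known, variance-reduced Muon attains $\mathcal O(T^{-1/3})$ (Sfyraki and Wang, 2025; Qian et al., 2025; Huang et al., 2026), which is optimal (Arjevani et al., 2023). For unknown $T$, Chang et al. (2025) prove $\mathcal O(T^{-1/3}\ln T)$ with constant batches, finite Newton–Schulz (NS) steps and weight decay. The adaptive method of Yuan (2026) also loses a logarithm. In the Euclidean setting, the logarithm has been removed by assuming bounded function values and gradients (Levy et al., 2021), or by repeatedly returning to the initial point (Jiang et al., 2024). This raises two questions. Is the logarithm really incurred? Can one uninterrupted run avoid it without further assumptions? We answer yes to both.

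**Table 1.** Stationarity guarantees for two-batch recursive momentum.

| | Horizon-free | No restarts | Extra bounded quantities | Original NS and weight decay | Rate in expectation |
|---|---|---|---|---|---|
| Huang et al. (2026) | no | yes | none | no | $\mathcal O(T^{-1/3})$ |
| Qian et al. (2025), decreasing steps | yes | yes | none | no | $\mathcal O(T^{-1/3}\ln T)$ |
| Levy et al. (2021) | yes | yes | values, gradients | no | $\mathcal O(T^{-1/3})$ |
| Jiang et al. (2024), doubling | yes | no | none | no | $\mathcal O(T^{-1/3})$ |
| Yuan (2026) | yes | yes | gradients | no | $\mathcal O(T^{-1/3}\ln T)$ |
| Chang et al. (2025) | yes | yes | none | yes | $\mathcal O(T^{-1/3}\ln T)$ |
| **This paper** | yes | yes | none | yes | $\mathcal O(T^{-1/3})$, and $o(T^{-1/3})$ per problem |

The rows differ in their smoothness conditions and norms. Our assumptions and stationarity measure are those of Chang et al. (2025).

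We make three contributions.

- For Muon-MVR2 with a feedback schedule, we bound the $\ell^3$ norm of the entire sequence of ergodic averages (Theorem 2). This yields a log-free bound that is uniform in time, and an almost-sure $o(T^{-1/3})$ rate (Corollary 3).
- For Muon-MVR1 with plain momentum, the same proof gives an $\ell^4$ bound and the rates $\mathcal O(T^{-1/4})$ and $o(T^{-1/4})$ (Theorem 1).
- We prove that the MVR2 bound of Chang et al. is tight for their schedule (Theorem 4). No other monotone prescribed schedule reaches the minimax rate either (Theorem 5).

**Organization.** Section 2 discusses earlier work and Section 3 gives the algorithm. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

**Notations.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The samples $\xi_1,\xi_2,\dots$ are i.i.d., the point $\mathbf X_1$ is deterministic, and $\mathbb E_t$ is expectation given $\xi_1,\dots,\xi_t$. The ergodic average is the random variable
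$$R_T:=\frac1T\sum_{t=1}^T\|\nabla f(\mathbf X_t)\|.$$

## 2 Related Work

### 2.1 Adaptive and Horizon-Free Optimization

The two-batch estimator is STORM (Cutkosky and Orabona, 2019). Parameter-free versions include STORM+ (Levy et al., 2021) and Ada-STORM (Jiang et al., 2024); see also Jiang et al. (2026). For nonconvex SGD, Sebbouh et al. (2021) obtain almost-sure rates with an arbitrarily small loss in the exponent. In convex optimization, the cost of not knowing the horizon is studied by Li, Chen and Wang (2026) and by Ou and Wang (2026). Their lower bounds concern function values rather than gradient norms.

### 2.2 Analysis of Muon

Most stochastic analyses of Muon follow the descent-and-tracking argument of Cutkosky and Mehta (2020). Besides Chang et al. (2025), the practical NS coefficients are treated by Do et al. (2026), Peng et al. (2026) and Wang et al. (2026). Li and Tan (2026) prove almost-sure last-iterate stationarity and density-one rates for one-batch Muon with $\eta_t\propto t^{-p}$, $3/4<p\le1$. AdaGO (Zhang et al., 2025) and OptMuon (Yuan, 2026) scale the orthogonalized direction by AdaGrad-Norm-type factors (Ward et al., 2020). OptMuon also adapts the momentum weight, and it is the closest algorithm to ours. Appendix A lists what we take from these works.

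## 3 Revisiting the Muon Algorithms

The problem is to minimize $f(\mathbf X)=\mathbb E_\xi[f(\mathbf X;\xi)]$ over $\mathbb R^{m\times n}$.

### 3.1 Muon-MVR1 and Muon-MVR2

Both estimators start from $\mathbf M_1=\nabla f(\mathbf X_1;\xi_1)$. For $t\ge2$ and $\beta_t\in[0,1)$,
$$\text{MVR1:}\quad \mathbf M_t=\beta_t\mathbf M_{t-1}+(1-\beta_t)\nabla f(\mathbf X_t;\xi_t),\tag{1}$$
$$\text{MVR2:}\quad \mathbf M_t=\nabla f(\mathbf X_t;\xi_t)+\beta_t\big(\mathbf M_{t-1}-\nabla f(\mathbf X_{t-1};\xi_t)\big).\tag{2}$$
In the notation of Chang et al. (2025), these are MVR1 with $\gamma_t=0$ and MVR2 with $\gamma_t=1$.

### 3.2 Practical Muon-MVR

For finite $K\ge1$, let $\mathcal Q_K(\mathbf M)$ be the result of $K$ iterations of
$$\mathbf Y\mapsto\big(3.4445\,\mathbf I-4.7750\,\mathbf Y\mathbf Y^\top+2.0315\,(\mathbf Y\mathbf Y^\top)^2\big)\mathbf Y$$
started at $\mathbf M/\|\mathbf M\|$. Let $\mathcal Q_\infty$ be the exact matrix sign, and set $\mathcal Q_K(0)=0$. We use one fact about these maps (Chang et al., 2025, Appendix D): for all $\mathbf M$ and all $1\le K\le\infty$,
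$$\langle\mathbf M,\mathcal Q_K(\mathbf M)\rangle\ge\tfrac23\|\mathbf M\|,\qquad\|\mathcal Q_K(\mathbf M)\|\le\tfrac54\sqrt n .$$

Fix $K$, a scale $a>0$ and a budget $0\le\rho<2a/3$. The parameter update is
$$\mathbf X_{t+1}=(1-\eta_t\lambda_t)\mathbf X_t-a\eta_t\mathcal Q_K(\mathbf M_t).\tag{3}$$
We call the weight decay *admissible* if $\lambda_t\ge0$ is determined by $\xi_1,\dots,\xi_t$ and $\lambda_t\|\mathbf X_t\|\le\rho$. Then $\mathbf X_{t+1}=\mathbf X_t-\eta_t\mathbf U_t$, where $\mathbf U_t=a\mathcal Q_K(\mathbf M_t)+\lambda_t\mathbf X_t$ satisfies
$$\langle\mathbf M_t,\mathbf U_t\rangle\ge\kappa\|\mathbf M_t\|,\quad\|\mathbf U_t\|\le d,\qquad\kappa:=\tfrac23a-\rho,\quad d:=\tfrac54a\sqrt n+\rho.\tag{4}$$

### 3.3 The Feedback Schedule

With $\eta_t=1-\beta_t=t^{-2/3}$, the MVR2 tracking error has order $t^{-1/3}$. Step $t$ can then raise $f$ by order $1/t$, and these increases add up to $\ln T$. To prevent this, we shorten the step when the momentum is small, and we lengthen the momentum's memory when the steps are short.

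> **Algorithm 1: Muon-MVR with feedback**
>
> **Input:** $\mathbf X_1$ and any $h>0$. Set $(q,\theta)=(4,1)$ for MVR1 and $(q,\theta)=(3,\frac12)$ for MVR2. Set $N_1=H_1=1$.
>
> For $t=1,2,\dots$
> 1. Compute $\mathbf M_t$ by (1) or (2), with $\beta_t=1-1/N_t$.
> 2. Set $u_t=\min\Big\{1,\ \dfrac{\|\mathbf M_t\|}{hH_t},\ N_t^{\theta}\,t^{-1+1/q}\Big\}$ and $\eta_t=u_tN_t^{-\theta}$.
> 3. Compute $\mathbf X_{t+1}$ by (3).
> 4. Set $N_{t+1}=N_t+\frac12(1-u_t^2N_t)$ and $H_{t+1}=H_t+u_t\eta_t$.

Here $N_t$ is the memory length, and $H_t$ raises the threshold for a long step until it suits the unknown smoothness and noise. The only extra state is these two scalars. Note that $1+\theta=q/2$ for both options.

By construction $\eta_t\le t^{-1+1/q}$, which is the learning rate of Chang et al. Their weight-decay schedules,
$$0\le\lambda_t\le\rho\,t^{-1/q}\big/\big(\|\mathbf X_1\|+\tfrac54qa\sqrt n\big),$$
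therefore remain admissible. Indeed $\eta_t\lambda_t\le1$, so (3) gives $\|\mathbf X_t\|\le\|\mathbf X_1\|+\frac54qa\sqrt n\,t^{1/q}$.

## 4 Convergence Analysis

**Assumption 1.** $f^*:=\inf f>-\infty$. We write $\Delta:=f(\mathbf X_1)-f^*$.

**Assumption 2.** For some $L>0$ and all $\mathbf X,\mathbf Y$: $\|\nabla f(\mathbf X)-\nabla f(\mathbf Y)\|\le L\|\mathbf X-\mathbf Y\|$.

**Assumption 3.** For some $L>0$ and all $\mathbf X,\mathbf Y$: $\mathbb E_\xi\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf Y;\xi)\|^2\le L^2\|\mathbf X-\mathbf Y\|^2$.

**Assumption 4.** For all $\mathbf X$: $\mathbb E_\xi\nabla f(\mathbf X;\xi)=\nabla f(\mathbf X)$ and $\mathbb E_\xi\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf X)\|^2\le\sigma^2$.

Assumptions 3 and 4 together imply Assumption 2. Define
$$\nu:=\sqrt{\sigma^2+L^2d^2},\qquad\omega:=\frac{d\nu}{\kappa},\qquad\mathcal B:=\frac\Delta\kappa+h+\frac{\omega^2}{h}.$$

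### 4.1 Ergodic Convergence of Muon

#### 4.1.1 Option MVR1

**Theorem 1.** *Under Assumptions 1, 2 and 4, Algorithm 1 with MVR1, any $h>0$ and any admissible weight decay satisfies*
$$\mathbb E\Big[\Big(\sum_{T=1}^\infty R_T^4\Big)^{1/4}\Big]\le10^4\,\mathcal B .$$

#### 4.1.2 Option MVR2

**Theorem 2.** *Under Assumptions 1, 3 and 4, Algorithm 1 with MVR2, any $h>0$ and any admissible weight decay satisfies*
$$\mathbb E\Big[\Big(\sum_{T=1}^\infty R_T^3\Big)^{1/3}\Big]\le10^4\,\mathcal B .$$

**Corollary 3.** *In the setting of Theorem 1 ($q=4$) or Theorem 2 ($q=3$), the following hold.*

1. *$\mathbb E\big[\sup_{T\ge1}T^{1/q}R_T\big]\le1.5\cdot10^4\,\mathcal B$. In particular, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf X_t)\|\le\frac{1.5\cdot10^4\,\mathcal B}{T^{1/q}}.$$
2. *$T^{1/q}R_T\to0$ almost surely and in expectation.*
3. *$\nabla f(\mathbf X_T)\to0$ almost surely and in mean square.*

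These three results are proved in Appendices B and C.

**Remark (parameter dependence).** The choice $h=d^2/\kappa$ uses no problem constants and gives $\mathcal B=(\Delta+\sigma^2+(1+L^2)d^2)/\kappa$. The choice $h=Ld^2/\kappa$ gives
$$\mathcal B=(\Delta+\sigma^2/L+2Ld^2)/\kappa.$$
The MVR2 bound of Chang et al. has order $\kappa^{-1}\big(\Delta+(\sigma^2/L+Ld^2)(1+\ln T)\big)T^{-1/3}$. The second choice thus reproduces it with $\ln T$ deleted, up to a numerical factor. We have not optimized that factor, so the gain is in the order of the bound.

**Remark (optimality).** Arjevani et al. (2023) prove that finding an $\epsilon$-stationary point requires $\Omega(\epsilon^{-4})$ queries under Assumptions 1, 2 and 4, and $\Omega(\epsilon^{-3})$ queries under Assumptions 1, 3 and 4, in sufficiently large dimension. Since $\mathcal B$ does not depend on $m$, part 1 is optimal in $T$, and the exponents $4$ and $3$ in the theorems cannot be lowered. Part 2 is consistent with these lower bounds because their hard problem changes with $T$. It says that no single problem remains worst-case for Algorithm 1 as $T$ grows.

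### 4.2 Lower Bounds for Prescribed Schedules

The next result shows that a sharper analysis of the existing schedule could not have removed the logarithm.

**Theorem 4.** *For every $\Lambda_0\ge1$ there are a problem with $m=n=1$ satisfying Assumptions 1–4, a constant $c>0$ and integers $T_k\to\infty$ with the following property. Run (2)–(3) with admissible weight decay and any parameters, possibly data-dependent, such that*
$$\Lambda_0^{-1}t^{-2/3}\le\eta_t\le\Lambda_0t^{-2/3},\qquad\Lambda_0^{-1}t^{-2/3}\le1-\beta_t\le\Lambda_0t^{-2/3}.\tag{5}$$
*Then, with probability at least $1/3$, $R_{T_k}\ge c\,T_k^{-1/3}\ln T_k$ for all $k$.*

The case $\Lambda_0=1$ is the schedule of Chang et al. On the same problem, Algorithm 1 has $R_T=o(T^{-1/3})$ almost surely. Other monotone schedules cannot reach the minimax rate either.

**Theorem 5.** *Run (2)–(3) with $\lambda_t=0$ and deterministic, positive, nonincreasing sequences $\eta_t$ and $1-\beta_t$. Let $\mathcal R_T$ be the supremum of $\mathbb ER_T$ over problems with $m=n=1$ that satisfy Assumptions 1–4 with $\Delta,L,\sigma\le1$. Then $\sup_TT^{1/3}\mathcal R_T=\infty$.*

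The proofs are in Appendices D–F.

## 5 Conclusion

The logarithm in the horizon-free rate of Muon-MVR2 is caused by the schedule. A two-scalar feedback rule removes it while keeping constant batches, the practical NS map and decoupled weight decay. The resulting ergodic averages are cube-summable, so on every problem almost every run converges strictly faster than $T^{-1/3}$.

## Appendix A. Clarification of Theoretical Novelty

**Ingredients from earlier work.**

- The NS bounds, the weight-decay budget, the descent inequality built on (4), and the cap on $\eta_t$ come from Chang et al. (2025).
- For MVR2, making $1-\beta_t$ proportional to the squared effective step size, and weighting the squared tracking error by $(1-\beta_t)^{-1/2}$, come from STORM (Cutkosky and Orabona, 2019).
- Absorbing unknown constants into a growing accumulator is the AdaGrad-Norm principle. AdaGO and OptMuon apply it to Muon.
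- The recursion for $N_t$ is modeled on the inverse gain of a scalar Kalman filter. Vuckovic (2018) and Casgrain (2019) interpret momentum as such a filter.
- Skewed noise is known to push sign-based methods uphill (Karimireddy et al., 2019). Do et al. (2026) give nonconvergence examples for Muon.

**What is new.** Our schedule makes the total noise injected into the momentum comparable to the accumulator $H_t$, with no separate harmonic sum (Lemma B.1). The error terms are then linear in $H_t$ while the descent is quadratic in it, so $H_t$ stays bounded. To our knowledge, the summability theorems, the resulting little-$o$ rates and Theorems 4 and 5 are new.

**Relation to restarts.** An $\mathcal O(T^{-1/3})$ bound in expectation at each $T$ can already be obtained by doubling with resets (Jiang et al., 2024). Restarting fixed-horizon Muon-MVR2 in this way does not give Theorem 2. Each stage starts at $\mathbf X_1$ with steps of length $\mathcal O(T^{-2/3})$, so it spends $\Omega(T^{2/3})$ iterations near $\mathbf X_1$. Hence $R_T=\Omega(T^{-1/3})$ whenever $\nabla f(\mathbf X_1)\ne0$, and parts 2 and 3 of Corollary 3 both fail.

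## Appendix B. Lemmas for Theorems 1 and 2

Both options are treated together. Put
$$w_t:=u_t^2N_t,\qquad\mathbf S_t:=\mathbf M_t-\nabla f(\mathbf X_t),\qquad\mathbf Z_t:=N_t\mathbf S_t .$$
The quantities $u_t$, $N_{t+1}$, $H_{t+1}$ and $\mathbf X_{t+1}$ are determined by $\xi_1,\dots,\xi_t$. In this appendix, sums without limits run over $1\le t\le T$.

**Lemma B.1.** *On every realization:*

*(a) $1\le N_t\le\frac{t+1}2$, $\ \frac12N_t\le N_{t+1}\le N_t+\frac12$, and $H_{t+1}-H_t=u_t^2N_t^{-\theta}=w_tN_t^{-q/2}\in[\eta_t^2,1]$.*

*(b) $\sum w_t\le T$, $\ \sum w_tN_t^{-1/2}\le\sum N_t^{-1/2}$, and $\sum u_t\le\sum N_t^{-1/2}$.*

*(c) $\sum N_t^{-q/2}\le6H_{T+1}$.*

*Proof.* Part (a) follows by induction from $N_{t+1}=(1-u_t^2/2)N_t+\frac12$ and $0\le u_t\le1$.

For (b), summing $N_{t+1}-N_t=(1-w_t)/2$ and using $N_{T+1}\ge N_1$ gives the first claim. Concavity gives $\sqrt{N_{t+1}}-\sqrt{N_t}\le(1-w_t)/(4\sqrt{N_t})$, and summing this gives the second. The third follows from the second and $u_t=\sqrt{w_t}\,N_t^{-1/2}\le\frac12(1+w_t)N_t^{-1/2}$.

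For (c), the bounds $\frac12N_t\le N_{t+1}\le\frac32N_t$ give
$$\frac{N_t}{N_{t+1}}=1-\frac{1-w_t}{2N_{t+1}}\le1-\frac1{3N_t}+\frac{w_t}{N_t}.$$
Since $y^\theta\le1+\theta(y-1)$ for $y>0$,
$$N_{t+1}^{-\theta}\le N_t^{-\theta}-\tfrac\theta3N_t^{-q/2}+\theta(H_{t+1}-H_t).$$
Summing yields $\sum N_t^{-q/2}\le3/\theta+3(H_{T+1}-1)\le6H_{T+1}$. ∎

**Lemma B.2.** *Let $\mathbf D_t=\nabla f(\mathbf X_t)-\nabla f(\mathbf X_{t+1})$ for MVR1 and $\mathbf D_t=0$ for MVR2. Then*
$$\mathbf Z_{t+1}=(N_{t+1}-1)(\mathbf S_t+\mathbf D_t)+\mathbf W_{t+1},\qquad\mathbb E_t\mathbf W_{t+1}=0,\quad\mathbb E_t\|\mathbf W_{t+1}\|^2\le\nu^2(1+w_t),\tag{6}$$
$$(N_t-\tfrac12)^2\|\mathbf S_t+\mathbf D_t\|^2\le\Big(1-\frac1{2N_t}\Big)\|\mathbf Z_t\|^2+2\nu^2w_t.\tag{7}$$

*Proof.* Write $\zeta(\mathbf X)=\nabla f(\mathbf X;\xi_{t+1})-\nabla f(\mathbf X)$, and note that $N_{t+1}\beta_{t+1}=N_{t+1}-1$.

For MVR1, (1) gives (6) with $\mathbf W_{t+1}=\zeta(\mathbf X_{t+1})$.

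For MVR2, (2) gives $\mathbf S_{t+1}=\beta_{t+1}\mathbf S_t+\zeta(\mathbf X_{t+1})-\beta_{t+1}\zeta(\mathbf X_t)$, so
$$\mathbf W_{t+1}=\zeta(\mathbf X_{t+1})+(N_{t+1}-1)\big(\zeta(\mathbf X_{t+1})-\zeta(\mathbf X_t)\big).$$
By Assumptions 3 and 4, its conditional $L^2$ norm is at most $\sigma+N_tLd\eta_t=\sigma+Ld\sqrt{w_t}\le\nu\sqrt{1+w_t}$.

For (7), both options satisfy $N_t\|\mathbf D_t\|\le\nu u_t$, because $N_t\eta_t=u_t$ for MVR1. With $\epsilon=1/(2N_t)$, convexity bounds the left side of (7) by
$$\big((1-\epsilon)\|\mathbf Z_t\|+\nu u_t\big)^2\le(1-\epsilon)\|\mathbf Z_t\|^2+\nu^2u_t^2/\epsilon.\qquad∎$$

For each fixed $t$, the quantities $N_t$, $H_t$ and $\|\mathbf X_t\|$ have deterministic bounds, and (6) shows inductively that $\mathbf Z_t\in L^2$. All finite-horizon expectations below are therefore finite.

**Lemma B.3.** *$\mathbb E\sum N_t^{-\theta}\|\mathbf S_t\|^2\le84\,\nu^2\,\mathbb EH_{T+1}$.*

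*Proof.* Let $V_t=N_t^{-q/2}\|\mathbf Z_t\|^2$. The map $x\mapsto(x-1)^2x^{-q/2}$ is nondecreasing on $[1,\infty)$ because $q\le4$. Hence, by Lemma B.1(a),
$$(N_{t+1}-1)^2N_{t+1}^{-q/2}\le(N_t-\tfrac12)^2N_t^{-q/2},\qquad N_{t+1}^{-q/2}\le4N_t^{-q/2}.$$
Equations (6) and (7) now give
$$\mathbb E_tV_{t+1}\le V_t-\tfrac12N_t^{-\theta}\|\mathbf S_t\|^2+6\nu^2(1+w_t)N_t^{-q/2}.$$
Take expectations and sum. The claim follows from $\mathbb EV_1\le\nu^2$ and from $\sum(1+w_t)N_t^{-q/2}\le7H_{T+1}-1$, which holds by Lemma B.1(a, c). ∎

**Lemma B.4.** *Let $P_T=\sum\eta_t\|\mathbf M_t\|$ and $G=\sup_{t\ge1}\|\nabla f(\mathbf X_t)\|$. Let $P_\infty$ and $H_\infty$ be the monotone limits. Then*
$$\mathbb EP_\infty\le300\mathcal B,\qquad h\,\mathbb EH_\infty^2\le900\mathcal B,\qquad\omega\,\mathbb EH_\infty\le30\mathcal B,\qquad\mathbb EG^2\le602\,\omega\mathcal B .$$
*Moreover, $\sum_{t\ge1}\eta_t\|\nabla f(\mathbf X_t)\|<\infty$ almost surely.*

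*Proof.* Smoothness and (4) give
$$f(\mathbf X_{t+1})\le f(\mathbf X_t)-\kappa\eta_t\|\mathbf M_t\|+d\eta_t\|\mathbf S_t\|+\tfrac12Ld^2\eta_t^2 .$$
With $\Gamma_T:=\sum\big(d\eta_t\|\mathbf S_t\|+\frac12Ld^2\eta_t^2\big)$, summing gives
$$f(\mathbf X_{T+1})-f^*+\kappa P_T\le\Delta+\Gamma_T.\tag{8}$$
By Cauchy–Schwarz and Lemma B.3,
$$\mathbb E\sum\eta_t\|\mathbf S_t\|\le\Big(\mathbb E\sum u_t^2N_t^{-\theta}\Big)^{1/2}\Big(\mathbb E\sum N_t^{-\theta}\|\mathbf S_t\|^2\Big)^{1/2}\le\sqrt{84}\,\nu\,\mathbb EH_{T+1}.$$
Since $Ld\le\nu$ and $\sum\eta_t^2\le H_{T+1}$, we obtain
$$\mathbb E\Gamma_T\le10\,\kappa\omega\,\mathbb EH_{T+1}.\tag{9}$$

Step 2 of the algorithm ensures $\|\mathbf M_t\|\ge hH_tu_t$. Using also $H_{t+1}\le2H_t$,
$$\eta_t\|\mathbf M_t\|\ge hH_t(H_{t+1}-H_t)\ge\tfrac h3(H_{t+1}^2-H_t^2).$$
Thus $hH_{T+1}^2\le h+3P_T$. Combine this with (8), (9) and $10\omega H\le hH^2/6+150\omega^2/h$ to get
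$$\mathbb EP_T\le\frac\Delta\kappa+\frac h6+\frac12\mathbb EP_T+\frac{150\omega^2}h .$$
So $\mathbb EP_T\le2\Delta/\kappa+h/3+300\omega^2/h$, and monotone convergence gives the first two bounds. The third follows from $\omega\,\mathbb EH_\infty\le(\omega^2/h)^{1/2}(h\,\mathbb EH_\infty^2)^{1/2}$.

Equations (8) and (9) then give $\mathbb E\sup_t(f(\mathbf X_t)-f^*)\le\Delta+\mathbb E\Gamma_\infty\le301\kappa\mathcal B$. The fourth bound follows from $\|\nabla f\|^2\le2L(f-f^*)$ and $L\kappa\le Ld\le\nu\le\omega$. Finally, $\sum_{t\ge1}\eta_t\|\nabla f(\mathbf X_t)\|\le P_\infty+\Gamma_\infty/d$, which has finite expectation. ∎

The next lemma controls the unweighted tracking error along each path.

**Lemma B.5.** *Let $\Psi_t=(\|\mathbf Z_t\|^2+\nu^2N_t)^{1/2}$. There is a martingale $(Y_T)$ with $\mathbb EY_T^2\le2\nu^2T$ such that, almost surely and for all $T$,*
$$\sum\|\mathbf S_t\|\le4\Psi_1+4Y_T+12\nu\sum N_t^{-1/2}.$$

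*Proof.* From (6), (7) and $N_{t+1}\le N_t+\frac12$,
$$\mathbb E_t\Psi_{t+1}^2\le\Big(1-\frac1{2N_t}\Big)\Psi_t^2+3\nu^2(1+w_t).$$
We have $\Psi_{t+1}\le(\Psi_{t+1}^2+\Psi_t^2)/(2\Psi_t)$, as well as $\Psi_t\ge N_t\|\mathbf S_t\|$ and $\Psi_t\ge\nu\sqrt{N_t}$. Therefore
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac14\|\mathbf S_t\|+\tfrac32\nu(1+w_t)N_t^{-1/2}.$$
Set $Y_T=\sum(\Psi_{t+1}-\mathbb E_t\Psi_{t+1})$. Summing and applying Lemma B.1(b) gives the stated inequality.

Given $\xi_1,\dots,\xi_t$, the variable $\Psi_{t+1}$ is a 1-Lipschitz function of $\mathbf W_{t+1}$. Its conditional variance is thus at most $\nu^2(1+w_t)$. Since $\sum w_t\le T$, we get $\mathbb EY_T^2\le2\nu^2T$. ∎

## Appendix C. Proof of Theorems 1 and 2 and Corollary 3

For a nonnegative sequence $(x_t)$, define
$$[x_t]:=\Big(\sum_{T\ge1}\Big(\frac1T\sum_{t\le T}x_t\Big)^q\Big)^{1/q}.$$
This functional is subadditive, positively homogeneous and monotone in the partial sums. It satisfies
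$$[x_t]\le\tfrac32\Big(\sum_{t\ge1}x_t^q\Big)^{1/q},\qquad[x_t]\le\tfrac32\sum_{t\ge1}t^{-1+1/q}x_t.\tag{10}$$
The first bound is Hardy's inequality, whose constant is $q/(q-1)\le\frac32$ (Hardy et al., 1952, Theorem 326). The second follows from Minkowski's inequality and $\sum_{T\ge t}T^{-q}\le\frac32t^{1-q}$.

*Proof of the theorems.* We must bound the expectation of $[\,\|\nabla f(\mathbf X_t)\|\,]$. Lemma B.1(b, c) and (10) give
$$[u_t]\le[N_t^{-1/2}]\le3H_\infty^{1/q}.\tag{11}$$

At each $t$, one of the three terms defining $u_t$ attains the minimum.

- If $u_t=1$, then $\|\nabla f(\mathbf X_t)\|\le Gu_t$.
- If $u_t=\|\mathbf M_t\|/(hH_t)$, then $\|\mathbf M_t\|\le hH_\infty u_t$.
- Otherwise $\eta_t=t^{-1+1/q}$, so $\|\mathbf M_t\|=t^{1-1/q}\eta_t\|\mathbf M_t\|$.

In all three cases,
$$\|\nabla f(\mathbf X_t)\|\le\|\mathbf S_t\|+(G+hH_\infty)u_t+t^{1-1/q}\eta_t\|\mathbf M_t\|.$$
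By (10) and (11),
$$\Big(\sum_{T\ge1}R_T^q\Big)^{1/q}\le[\,\|\mathbf S_t\|\,]+3GH_\infty^{1/q}+3hH_\infty^{1+1/q}+\tfrac32P_\infty.\tag{12}$$

We bound the expectation of each term by Lemma B.4, using $H_\infty\ge1$. The third term contributes at most $2700\mathcal B$ and the fourth at most $450\mathcal B$. The second contributes at most
$$3(\mathbb EG^2\cdot\mathbb EH_\infty)^{1/2}\le3\sqrt{602\cdot30}\,\mathcal B\le405\mathcal B.$$

For the first term, split the horizons into blocks $2^k\le T<2^{k+1}$. Doob's $L^2$ inequality gives $\mathbb E\max_{T\le2^{k+1}}|Y_T|\le4\nu2^{k/2}$. Since $q\ge3$,
$$\mathbb E\Big(\sum_{T\ge1}|Y_T/T|^q\Big)^{1/q}\le\sum_{k\ge0}2^{k/q-k}\cdot4\nu2^{k/2}\le4\nu\sum_{k\ge0}2^{-k/6}\le37\nu .$$
Also $\mathbb E\Psi_1\le\sqrt2\,\nu$ and $(\sum_TT^{-q})^{1/q}\le1.1$. By Lemma B.5 and (11), the first term of (12) therefore has expectation at most
$$7\nu+148\nu+36\nu\,\mathbb EH_\infty\le191\,\omega\,\mathbb EH_\infty\le5730\mathcal B .$$
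The four contributions add up to $9285\mathcal B\le10^4\mathcal B$. ∎

*Proof of the corollary.* For $T'\ge T$ we have $R_{T'}\ge(T/T')R_T$. Together with $\sum_{T'\ge T}T'^{-q}\ge T^{1-q}/(q-1)$, this gives
$$TR_T^q\le(q-1)\sum_{T'\ge T}R_{T'}^q .$$
Part 1 follows because $(q-1)^{1/q}\le\frac32$. The right side is the tail of an almost surely convergent series, so $T^{1/q}R_T\to0$ almost surely. Part 1 supplies an integrable majorant, which proves part 2.

For part 3, let $g_t=\|\nabla f(\mathbf X_t)\|$. Smoothness gives $|g_{t+1}^2-g_t^2|\le2Ld\,\eta_tg_t+L^2d^2\eta_t^2$. The right side is almost surely summable by Lemmas B.1(a) and B.4. So $g_t$ converges, and the limit is $0$ because $R_T\to0$. Mean-square convergence follows from $\mathbb EG^2<\infty$. ∎

## Appendix D. Lemmas for Theorem 4

The construction uses noise with a small negative offset, balanced by rare positive spikes. Between spikes the method walks up a slope of order $1/x$, so $f$ gains order $\ln T$. It then crosses a region where $f$ loses all of this height.

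Write $x_t,M_t$ for the scalar iterates, $\alpha_t=1-\beta_t$ and $\alpha_1=1$. Put $\Lambda=\Lambda_0\max\{1,d,1/\kappa\}$. By (4) and (5),
$$|x_{t+1}-x_t|\le\Lambda t^{-2/3},\qquad M_t<0\ \Rightarrow\ x_{t+1}-x_t\ge\Lambda^{-1}t^{-2/3},\tag{13}$$
and $\Lambda^{-1}t^{-2/3}\le\alpha_t\le\Lambda t^{-2/3}$.

Let $\delta=10^{-10}\Lambda^{-14}$, let $x_1=1$, and let $\xi$ be uniform on $(0,1)$. Define
$$r(x)=\max\{1,x\},\qquad s(x,\xi)=r(x)\big(1-r(x)^2\xi/\delta\big)_+,\qquad b(x)=\frac{\delta}{2r(x)}.$$
For an objective $f$, take $f(x;\xi)=f(x)+\int_0^x\big(s(y,\xi)-b(y)\big)\,dy$, so that
$$f'(x;\xi)=f'(x)-b(x)+s(x,\xi).$$

**Lemma D.1.** *If $f'$ is Lipschitz, this oracle satisfies Assumptions 2–4.*

*Proof.* Direct integration gives $\mathbb Es(x,\xi)=b(x)$ and $\mathbb Es(x,\xi)^2\le\delta$. Where $s>0$, its derivative with respect to $r$ is $1-3r^2\xi/\delta\in[-2,1]$. So $s(\cdot,\xi)$ is 2-Lipschitz for every $\xi$. The function $b$ is Lipschitz as well. ∎

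**Lemma D.2.** *If $f'\le b/2$ everywhere, then with probability at least $1/3$ we have $x_t\ge t^{1/3}/\Lambda$ for all $t$.*

*Proof.* **The good event.** Let $p_j=2\delta\Lambda^2j^{-2/3}$, $B_j=\mathbf 1\{\xi_j\le p_j\}$ and $\Sigma_t=\sum_{j\le t}B_j$. Since $\mathbb Ee^{B_j}\le e^{2p_j}$, the process $\exp(\Sigma_t-2\sum_{j\le t}p_j)$ is a nonnegative supermartingale started at $1$. By Ville's maximal inequality, with probability at least $1-e^{-1/2}>\frac13$,
$$\Sigma_t<2\sum_{j\le t}p_j+\tfrac12\quad\text{for all }t.$$
Because $\Sigma_t$ is an integer, this implies $\Sigma_t\le4\sum_{j\le t}p_j\le24\delta\Lambda^2t^{1/3}$. Summation by parts then gives
$$\sum_{j\le t}B_jj^{-1/6}=\Sigma_tt^{-1/6}+\frac16\int_1^t\Sigma_{\lfloor v\rfloor}v^{-7/6}\,dv\le48\delta\Lambda^2t^{1/6}.\tag{14}$$
The rest of the argument is deterministic on this event.

**Decomposition of the momentum.** By (2), $M_t=f'(x_t)-b(x_t)+J_t$, where $J_0=0$ and
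$$J_t=(1-\alpha_t)J_{t-1}+I_t,\qquad I_t=\alpha_ts(x_t,\xi_t)+(1-\alpha_t)\big(s(x_t,\xi_t)-s(x_{t-1},\xi_t)\big).$$
The last term is absent for $t=1$. By (13), both $r(x_t)$ and $r(x_{t+1})$ are at most $4\Lambda t^{1/3}$. Since $s\le r$ and $s(\cdot,\xi)$ is 2-Lipschitz, $|I_t|\le8\Lambda^2t^{-1/3}$.

**Induction.** The claim holds at $t=1$. Assume $x_j\ge j^{1/3}/\Lambda$ for all $j\le t$. The spike $s(x,\xi)$ vanishes unless $\xi<\delta/r(x)^2$, so $I_j=0$ whenever $B_j=0$ and $j\le t$. Hence $\sqrt{|I_j|}\le3\Lambda B_jj^{-1/6}$.

Put $y_j=\sqrt{|J_j|}$. Then $y_j\le(1-\alpha_j/2)y_{j-1}+\sqrt{|I_j|}$. Multiplying by $1+\alpha_j/2$ gives
$$\tfrac12\alpha_jy_j\le y_{j-1}-y_j+\tfrac32\sqrt{|I_j|}.$$
Summing and using (14), we get $\sum_{j\le t}\alpha_jy_j\le432\,\delta\Lambda^3t^{1/6}$.

Call $j\le t$ *bad* if $M_j\ge0$. A bad $j$ has $J_j\ge b(x_j)/2\ge\delta/(16\Lambda t^{1/3})$. Therefore
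$$\sum_{j\text{ bad}}\alpha_j\le1728\sqrt\delta\,\Lambda^{7/2}t^{1/3}.$$
By (13), a step that is not bad advances by at least $\Lambda^{-1}j^{-2/3}$. A bad step falls short of this by at most $2\Lambda j^{-2/3}\le2\Lambda^2\alpha_j$. With our choice of $\delta$, the total shortfall is at most $t^{1/3}/(3\Lambda)$. Hence
$$x_{t+1}\ge1+\frac{3\big((t+1)^{1/3}-1\big)}\Lambda-\frac{t^{1/3}}{3\Lambda}\ge\frac{\frac83(t+1)^{1/3}-2}{\Lambda}\ge\frac{(t+1)^{1/3}}\Lambda,$$
where the last step uses $2^{1/3}\ge\frac65$. ∎

## Appendix E. Proof of Theorem 4

Let $\psi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $0\le\psi'\le\frac32$, and $\psi'\ge\frac43$ on $[\frac13,\frac23]$. Define
$$\varphi(v)=\sum_{k\ge1}(2^k-1)\Big[\psi\Big(\frac{v-2^k}{2^k-1}\Big)-\psi(v-2^{k+1}+1)\Big],\qquad f(x)=\frac\delta6\,\varphi\big(\ln r(x)\big).$$
The $k$-th summand rises from $0$ to $2^k-1$ on $[2^k,2^{k+1}-1]$. It returns to $0$ on $[2^{k+1}-1,2^{k+1}]$ and vanishes elsewhere.

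Thus $f\ge0$, and $\varphi'\le\frac32$ gives $f'\le b/2$. The derivative $f'$ is continuous and piecewise smooth. Since $|\varphi'(v)|+|\varphi''(v)|=\mathcal O(v)$, we have $|f''(x)|=\mathcal O(x^{-2}\ln x)$ for $x>1$, so $f'$ is Lipschitz. Lemmas D.1 and D.2 therefore apply.

Let $z_k=\exp(2^{k+1}-\frac23)$ and $T_k=\lceil(2\Lambda z_k)^3\rceil$. Below, $c_1,c_2,c>0$ depend only on $\Lambda$. On the interval $[z_k,e^{1/3}z_k]$ we have $|f'|\ge c_1z_k^{-1}\ln z_k$.

On the event of Lemma D.2, $x_{T_k}\ge2z_k$, so the iterates cross this interval by time $T_k$. Any step with $x_{t+1}\ge z_k$ has $4\Lambda t^{1/3}\ge z_k$, and by (13) its length is at most $16\Lambda^3z_k^{-2}$. For large $k$, at least $c_2z_k^3$ of the points $x_1,\dots,x_{T_k}$ thus lie in the interval. Hence
$$R_{T_k}\ge\frac{c_1c_2z_k^2\ln z_k}{T_k}\ge c\,T_k^{-1/3}\ln T_k .$$
Discarding finitely many $k$ completes the proof. ∎

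## Appendix F. Proof of Theorem 5

Suppose that $\mathcal R_T=\mathcal O(T^{-1/3})$. Multiplying all sample functions by a positive constant leaves the iterates unchanged. So $\mathbb ER_T=\mathcal O(T^{-1/3})$ holds uniformly on every family of scalar problems with bounded $\Delta,L,\sigma$. We show that this forces (5), which contradicts Theorem 4.

In one dimension, $\mathcal Q_K(M)=\mathcal Q_K(1)\operatorname{sign}(M)$ with $\mathcal Q_K(1)>0$. After rescaling $x$ and $\eta_t$ by constants, we may assume that
$$x_{t+1}=x_t-\eta_t\operatorname{sign}(M_t),\qquad\eta_1=1.$$
Let $\alpha_t=1-\beta_t$ and $\alpha_1=1$. Each test problem below starts at $x_1=0$. Positive constants $c,C$ do not depend on $T$.

**Step 1: $1+\sum_{t\le T}\eta_t\ge cT^{1/3}$.** Let $\ell=1+\sum_{t\le T}\eta_t$, and take $f(x)=\sin(x/\ell)$ without noise. Then $|x_t|\le\ell$ for $t\le T$, so $R_T\ge\cos(1)/\ell$.

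**Step 2: $\alpha_T\le CT^{-2/3}$.** Let $k=\lceil4/\alpha_T\rceil$ and $b=(20k)^{-1/2}$. Take $f(x)=\frac b2\ln(1+e^x)$ with additive gradient noise $-b+B/b$, where $B$ is Bernoulli with mean $b^2$. This noise has mean $0$ and variance at most $1$. By (2),
$$M_t=f'(x_t)-b+J_t,\qquad J_t=(1-\alpha_t)J_{t-1}+\alpha_tB_t/b .$$

Fix $t\le T$. The last $k$ samples contribute to $J_t$ with probability at most $kb^2=\frac1{20}$. The earlier samples have total weight at most $(1-\alpha_T)^k\le e^{-4}$, so their contribution has mean at most $e^{-4}b$. Since $f'<b/2$, Markov's inequality gives
$$\mathbb P(M_t\ge0)\le\mathbb P(J_t\ge b/2)\le\tfrac1{20}+2e^{-4}<\tfrac1{10}.$$
If $x_t<0$, the steps with $M_j\ge0$ carry more than half of $\sum_{j<t}\eta_j$. By Markov's inequality again, $\mathbb P(x_t<0)\le\frac15$. As $f'\ge b/4$ on $[0,\infty)$, we get $\mathbb ER_T\ge b/5\ge\sqrt{\alpha_T}/50$.

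**Step 3: for large $T$, $\sqrt k\,\eta_{4T}\le CT^{-1/3}$, where now $k:=\min\{T,\lfloor1/(2\alpha_T)\rfloor\}$.** By Step 2 we may assume $\alpha_T\le\frac12$, so $k\ge1$. Take $f(x)=x^2/2$ with gradient noise $\xi'\cos x+\xi''\sin x$, where $\xi',\xi''$ are independent standard normal variables. This problem has $\sigma=1$ and $L=\sqrt2$.

The error $S_t=M_t-x_t$ satisfies $S_t=\beta_tS_{t-1}+\varepsilon_t$ for $t\ge2$, and $S_1=\varepsilon_1$. Conditionally on the past, $\varepsilon_t$ is centered Gaussian with variance at least $\alpha_t^2>0$. So $M_t\ne0$ almost surely, and step $t$ has length exactly $\eta_t$. For $t\ge2$, the conditional variance is then the deterministic number
$$v_t=\alpha_t^2+2\beta_t(1-\cos\eta_{t-1}).$$
The $\varepsilon_t$ are therefore independent Gaussian variables. For $t\ge T$ we have $e_t/3\le v_t\le e_t$, where $e_t:=\alpha_t^2+\eta_{t-1}^2$ is nonincreasing. Any product of at most $k$ factors $\beta_j$ with $j\ge T$ is at least $1-k\alpha_T\ge\frac12$.

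Fix $t\in[2T,3T]$ and put $\tau=\sqrt{ke_t}$. The last $k$ innovations give $\operatorname{Var}(S_t)\ge\tau^2/12$. Hence $\mathbb P(S_t>8\tau)\ge c_0$ for an absolute constant $c_0>0$. For $t\le j\le t+k$, write
$$S_j=\pi_j(S_t+Y_j),\qquad\pi_j=\prod_{i=t+1}^j\beta_i\ge\tfrac12,\qquad Y_j=\sum_{i=t+1}^j\frac{\varepsilon_i}{\pi_i}.$$
The $Y_j$ are independent of $S_t$, and $\operatorname{Var}(Y_{t+k})\le4\tau^2$. Kolmogorov's inequality gives $\mathbb P(\max_j|Y_j|\ge4\tau)\le\frac14$. So with probability at least $\frac34c_0$, we have $S_j>2\tau$ for all these $j$.

On this event, $x_j\ge-2\tau$ implies $M_j>0$ and $x_{j+1}=x_j-\eta_j$. If instead $x_j<-2\tau$, then $x_{j+1}\le-\tau$, because $\eta_j\le\tau$. By induction, $x_{t+k}\le\max\{x_t-k\eta_{4T},-\tau\}$. Therefore
$$|x_t|+|x_{t+k}|\ge\min\{k\eta_{4T},\tau\}\ge\sqrt k\,\eta_{4T}.$$
Taking expectations and summing over $t\in[2T,3T]$ gives $\mathbb ER_{4T}\ge c\sqrt k\,\eta_{4T}$, which proves Step 3.

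**Conclusion.** Step 2 gives $k\ge cT^{2/3}$. Step 3 and monotonicity then give $\eta_T\le CT^{-2/3}$. For an integer $j\ge1$, Step 1 and monotonicity yield
$$c\,(jT)^{1/3}\le1+3CT^{1/3}+jT\eta_T .$$
Fixing $j$ large enough shows that $\eta_T\ge c'T^{-2/3}$. Returning to Step 3, we find $k=\mathcal O(T^{2/3})$, so $\alpha_T\ge c''T^{-2/3}$ for large $T$. All terms of both sequences are positive, so (5) holds for some $\Lambda_0$. Theorem 4 now provides a problem on which $T^{1/3}\mathbb ER_T$ is unbounded, a contradiction. ∎

## Appendix G. Future Work

This paper is theoretical, and the feedback schedule has not been tested in training. We do not treat the Nesterov-type parameterization of MVR1 or rates under the Polyak–Łojasiewicz condition. Unlike the bounds of Levy et al. (2021) and Yuan (2026), ours do not improve to order $T^{-1/2}$ as $\sigma\to0$. The lower bounds concern the ergodic average rather than the best iterate, and Theorem 5 leaves non-monotone prescribed schedules open.
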